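# The duality gap at which the scaling-independent criterion finds the optimal partition

Claude

*Autonomous unpublished manuscript*

Mehrotra and Ye guess the optimal partition of a linear program by comparing the relative changes of each variable and its dual slack. We ask how small the duality gap must be for this guess to be right, when the changes are taken along the affine-scaling direction at a strictly feasible pair. If the primal and dual optimal solutions are unique, the threshold is exactly the objective distance $\Gamma$ from the optimum to the nearest other primal or dual vertex, and no centrality is needed. No rule that reads only the iterate and this direction can guarantee a larger multiple of $\Gamma$. For general problems we measure $\Gamma$ after collapsing the optimal faces, and add a condition on the variables that vary on these faces. In a fixed neighborhood of the central path the conditions hold below a gap of order $\Gamma/n$, and in the worst case no such rule improves this order. Under the same conditions, Gaussian elimination with suitable pivots returns interior points of both optimal faces.

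*Key words:* Linear programming, primal–dual methods, optimal partition, indicators, finite termination.

## 1. Introduction

Let $A\in\mathbb R^{m\times n}$ have rank $m$, and take the linear programs

$$\text{(LP)}\quad \min\{c^Tx: Ax=b,\ x\ge0\},\qquad \text{(LD)}\quad \max\{b^Ty: A^Ty+s=c,\ s\ge0\}.$$

A feasible pair $(x,s)$ has duality gap $g=x^Ts$. It is *strictly feasible* if $x>0$ and $s>0$, and we assume that such a pair exists. Fix an optimal pair $(x^*,s^*)$ with $x^*+s^*>0$ (Goldman and Tucker [4]). The sets $B=\{j:x_j^*>0\}$ and $N=\{j:s_j^*>0\}$ form the optimal partition. We call the problem *nondegenerate* if both optimal faces are single points.

The affine-scaling direction at a strictly feasible pair solves

$$Ad_x=0,\qquad A^Td_y+d_s=0,\qquad s_j(d_x)_j+x_j(d_s)_j=-x_js_j\quad\text{for all }j. \tag{1}$$

Mehrotra and Ye [7] proposed a guess for $B$ that does not depend on the column scaling. For a step along (1), such as the predictor step of a predictor–corrector method, their criterion is

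$$\sigma(x,s)=\{j:\ |(d_x)_j|/x_j\le |(d_s)_j|/s_j\}. \tag{2}$$

They proved that it is eventually right for iterates in a neighborhood of the central path, but gave no bound on when this happens. We ask: *below what duality gap is (2) always right?*

The answer involves one number. The distances of the primal and dual objectives from the optimal value are the linear functions

$$g_p(x)=(s^*)^Tx,\qquad g_d(s)=(x^*)^Ts.$$

They depend only on $x_N$ and $s_B$, respectively. So they are defined on the polyhedra

$$\mathcal P=\{x_N: x\text{ feasible}\},\qquad \mathcal D=\{s_B: s\text{ feasible}\},$$

in which the optimal faces are collapsed to the origin. The *vertex gap* $\Gamma$ is the least value taken by $g_p$ at a nonzero vertex of $\mathcal P$ or by $g_d$ at a nonzero vertex of $\mathcal D$. If there are no such vertices, $\Gamma=\infty$.

Every vertex of $\mathcal P$ or $\mathcal D$ is the image of a vertex of (LP) or (LD). Hence $\Gamma$ is at least the objective distance from the optimum to the nearest nonoptimal primal or dual vertex. Equality holds for nondegenerate problems, where both projections are one-to-one. Like (2), $\Gamma$ is unchanged by column scaling.

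Let $F$ be the set of indices $j$ such that $x_j$ is not constant on the primal optimal face or $s_j$ is not constant on the dual one. Put $\tau=\min_{j\in F}x_js_j$, with $\tau=\infty$ if $F$ is empty. We prove that (2) is right whenever

$$g<\Gamma\qquad\text{and}\qquad g^2<\Gamma\tau. \tag{3}$$

For a nondegenerate problem $F$ is empty, so $g<\Gamma$ suffices however badly the pair is centered. Conversely, every problem with finite $\Gamma$ has pairs with gap arbitrarily close to $\Gamma$ at which (2) is wrong.

Criterion (2) is a form of Tapia's indicator, whose limiting behavior was studied by El-Bakry et al. [3]. The explicit bounds in [7] concern the scaling-dependent test $x_j\ge s_j$. For input length $L$, they require a gap of order $2^{-2L}/n$ to find the partition and $2^{-5L}/n^2$ to find an optimal pair. Bounds for centered iterates in terms of the positive optimal variables and condition measures of $A$ appear in the books [11, 15]. Nesterov [10] gives conditions under which sorting the variables reveals an optimal basis.

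The closest work is that of Allamigeon et al. [1]. Like Monteiro and Tsuchiya [8], they use the partition (2) in a narrow neighborhood of the central path. They relate it to the nearly straight parts of the path, and relate those parts to shadow-vertex simplex paths, with losses polynomial in $n$. A threshold $\Gamma/\mathrm{poly}(n)$ in a narrow neighborhood is in the spirit of their analysis, and we do not claim that qualitative statement as new. The gap to the second-best vertex is itself classical: below it one can pivot to an optimal vertex. It also appears in the analysis of first-order methods [13]. To our knowledge, the exact threshold, the restriction of centrality to $F$, and the matching lower bounds are new.

Section 2 proves that (3) suffices and gives the converse. Section 3 shows that (3) also allows us to compute interior points of the optimal faces. Section 4 compares (2) with all other rules that use the same information. Section 5 treats integer data, random data and infeasible iterates.

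## 2. Finding the optimal partition below the vertex gap

Let $W$ be the null space of $A$. Then (LP) minimizes $g_p$ over the nonnegative vectors in $x^*+W$, and (LD) minimizes $g_d$ over the nonnegative vectors in $s^*+W^\perp$. Every statement therefore has a dual form, obtained by exchanging $(x,W,B)$ with $(s,W^\perp,N)$. We usually prove only one of the two. Orthogonality gives

$$x^Ts=g_p(x)+g_d(s)\qquad\text{for all }x\in x^*+W,\ s\in s^*+W^\perp. \tag{4}$$

Write $\pi_j=-(d_x)_j/x_j$. By (1), $-(d_s)_j/s_j=1-\pi_j$, so

$$\sigma(x,s)=\{j:\pi_j\le\tfrac12\}.$$

Our main device is a step of length two. The vectors $\hat x=x+2d_x$ and $\hat s=s+2d_s$ satisfy the equality constraints, and

$$\hat x_j=(1-2\pi_j)x_j,\qquad \hat s_j=-(1-2\pi_j)s_j,\qquad \hat x^T\hat s=-g. \tag{5}$$

The last equation follows from (1) and $d_x^Td_s=0$. Thus the guess is the sign pattern of a point whose gap is exactly $-g$.

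We first show that $\mathcal P$ and $\mathcal D$ agree with cones up to height $\Gamma$.

**Lemma 1.** *Let $u\in W$ and $h\in W^\perp$, with $u_N\ge0$ and $h_B\ge0$.*

(a) *If $g_p(u)\le\Gamma$, then $u_N\in\mathcal P$. If $g_d(h)\le\Gamma$, then $h_B\in\mathcal D$.*

(b) $|u_N^Th_N|=|u_B^Th_B|\le g_p(u)\,g_d(h)/\Gamma$.

**Proof.** (a) For small $\varepsilon>0$ the point $x^*+\varepsilon u$ is feasible, so $\varepsilon u_N\in\mathcal P$. Write

$$\varepsilon u_N=\sum_k\lambda_kv^k+r,$$

where the $v^k$ are the nonzero vertices of $\mathcal P$, $\lambda_k\ge0$, and $r\ge0$ is a recession direction. Applying $g_p$ gives $\sum_k\lambda_k\le\varepsilon$. Since $0\in\mathcal P$, division by $\varepsilon$ shows that $u_N\in\mathcal P$.

(b) We have $u_B^Th_B=-u_N^Th_N$, and we may assume $u_N\ne0$. Take a finite $t\in(0,\Gamma]$ and scale $u$ so that $g_p(u)=t$. By (a) there is a feasible $x$ with $x_N=u_N$. As $h^Tx=h^Tx^*$,

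$$u_N^Th_N=g_d(h)-x_B^Th_B\le g_d(h)=g_p(u)g_d(h)/t .$$

This inequality is homogeneous in $u$, so we can let $t$ tend to $\Gamma$. The dual argument gives the same upper bound for $u_B^Th_B$. □

Let $W_0=\{f\in W:f_N=0\}$. This is the direction space of the primal optimal face, and the union of the supports of its vectors is $B\cap F$. Given a strictly feasible pair, call $u\in W$ *minimal* if it minimizes $\sum_{j\in B}(s_j/x_j)u_j^2$ over $u+W_0$.

The direction $d_x$ is minimal. Indeed, for $f\in W_0$,

$$\sum_j(s_j/x_j)(d_x)_jf_j=-(s+d_s)^Tf=-(s^*)^Tf=0 .$$

This property is familiar from proofs of quadratic convergence [6, 16].

**Lemma 2.** *Let $(x,s)$ be strictly feasible, and let $u\in W$ with $u_N\ge0$.*

(a) *For $i\in B\setminus F$ we have $|u_i|\le x_i^*\,g_p(u)/\Gamma$.*

(b) *Some $u'\in u+W_0$ satisfies $\sum_{j\in B}s_j|u_j'|\le g_p(u)g_d(s)/\Gamma$.*

(c) *If $u$ is minimal, then $|u_i|/x_i\le g_p(u)g_d(s)/(\Gamma\tau)$ for $i\in B\cap F$.*

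**Proof.** (a) The $i$th unit vector of $\mathbb R^B$ is orthogonal to the null space of $A_B$. It therefore equals $h_B$ for some $h\in W^\perp$. Apply Lemma 1(b), noting that $g_d(h)=x_i^*$.

(b) By linear programming duality, the least value of the sum is

$$\max\{-u_N^Th_N:\ h\in W^\perp,\ |h_j|\le s_j\text{ for }j\in B\}.$$

For such an $h$, put $h^\pm=s-s^*\pm h$. Then $h^\pm\in W^\perp$, $h^\pm_B\ge0$, and $g_d(h^+)+g_d(h^-)=2g_d(s)$. Since $h=(h^+-h^-)/2$, Lemma 1(b) gives the bound.

(c) The vectors $u$ and $u'$ differ only on $B\cap F$. By minimality,

$$\sqrt\tau\,\frac{|u_i|}{x_i}\le\Big(\sum_{j\in B\cap F}\frac{s_j}{x_j}u_j^2\Big)^{1/2}\le\Big(\sum_{j\in B\cap F}\frac{s_j}{x_j}(u_j')^2\Big)^{1/2}\le\frac1{\sqrt\tau}\sum_{j\in B\cap F}s_j|u_j'| .$$

Now use (b). □

**Theorem 1.** *At every strictly feasible pair satisfying (3),*

$$\pi_i<\tfrac12\quad(i\in B),\qquad \pi_j>\tfrac12\quad(j\in N), \tag{6}$$

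*and hence $\sigma(x,s)=B$. For a nondegenerate problem this holds at every strictly feasible pair with $x^Ts<\Gamma$.*

**Proof.** We first show that, under (3), the weak form of the inequalities (6) implies the strict form. Assume the weak form. By (5), $\hat x_N\le0$ and $\hat s_B\le0$. So $g_p(\hat x)$ and $g_d(\hat s)$ are nonpositive, and by (4) and (5) their sum is $-g$. It follows that

$$0\le -g_p(\hat x)\le g. \tag{7}$$

For $i\in B\setminus F$, apply Lemma 2(a) to $u=x^*-\hat x$. With (7) it gives

$$\hat x_i\ge x_i^*(1-g/\Gamma)>0,$$

so $\pi_i<\frac12$.

For $i\in B\cap F$, take $u=-2d_x=x-\hat x$. This vector is minimal, $u_N\ge0$, and $g_p(u)\le g+g_p(x)$. Since $g_d(s)=g-g_p(x)$, Lemma 2(c) gives

$$2|\pi_i|\le\frac{g^2-g_p(x)^2}{\Gamma\tau}<1 .$$

The dual argument gives $\pi_j>\frac12$ for $j\in N$.

Next, consider the strictly feasible pairs

$$(x^t,s^t)=(1-t)(x^*,s^*)+t(x,s),\qquad 0<t\le1 .$$

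The gap is $tg$, and $x^t_js^t_j\ge t^2x_js_j$ for all $j$. Thus each of these pairs satisfies (3). The vector $\pi$ depends continuously on $t$. By the first part, the set of $t$ at which (6) holds is both open and closed in $(0,1]$. It remains to show that this set is nonempty.

As $t\to0$, every product $x_j^ts_j^t$ is of exact order $t$. By (5),

$$\sum_jx_j^ts_j^t(1-2\pi_j)^2=tg,$$

so $\pi$ stays bounded and $(d_x)_N=O(t)$. A fixed linear right inverse of the map $u\mapsto u_N$ on $W$ then gives a vector of size $O(t)$ in $d_x+W_0$. The weights $s_j^t/x_j^t$, $j\in B$, have bounded ratios, so minimality yields $(d_x)_B=O(t)$. Since $x_B^t\to x_B^*>0$, we get $\pi_i\to0$ for $i\in B$. Dually, $\pi_j\to1$ for $j\in N$. Hence (6) holds for small $t$, and therefore for $t=1$. □

The first condition in (3) cannot be relaxed for any problem. Failures occur even in a neighborhood of the central path whose parameter is independent of the data and the dimension.

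**Theorem 2.** *Let $\Gamma<\infty$ and $0<\lambda\le\frac13$. There is a strictly feasible pair with*

$$g\le(1+2\lambda)\Gamma,\qquad \min_jx_js_j\ge\frac{\lambda^3}9\cdot\frac gn,\qquad \sigma(x,s)\ne B.$$

*In particular, for a nondegenerate problem $\Gamma$ is the infimum of the gaps of the strictly feasible pairs at which (2) is wrong.*

**Proof.** We begin with a necessary condition for $\sigma(x,s)=B$. Put $V=-c^Td_x$. Since $d_x\in W$ and $d_x^Td_s=0$,

$$V=\sum_jx_js_j\pi_j=\sum_jx_js_j\pi_j^2 .$$

For every $\tilde s\in s^*+W^\perp$ we also have $V=\sum_j\tilde s_jx_j\pi_j$. The Cauchy–Schwarz inequality gives $V\le\sum_j\tilde s_j^2x_j/s_j$. If $\sigma(x,s)=B$, the choice $\tilde s=s^*$ gives $V\ge g_p(x)/2$. A right guess therefore implies

$$\sum_j\tilde s_j^2x_j/s_j\ge g_p(x)/2\qquad\text{for all }\tilde s\in s^*+W^\perp. \tag{8}$$

It implies the dual form of (8) as well. So we may assume that $\Gamma$ is attained in $\mathcal P$, and construct a pair that violates (8).

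Let $x'$ be feasible, with $x_N'$ a vertex of $\mathcal P$ and $g_p(x')=\Gamma$. Since $0\in\mathcal P$, the program

$$\max\{t: A_Bx_B+tA_Nx_N'=b,\ x_B\ge0\}$$

has value 1. Its dual supplies $h\in W^\perp$ with $h_B\ge0$, $h_N^Tx'_N=1$ and $g_d(h)=1$. Because $h^Tx'=h^Tx^*=1$, we have $h_B^Tx_B'=0$.

By Lemma 1(b), $(s^*-\Gamma h)_N^Tu_N\ge0$ for all $u\in W$ with $u_N\ge0$. Farkas' lemma gives $f\in W^\perp$ with $f_B=0$ such that $\tilde s=s^*-\Gamma h+f$ has $\tilde s_N\ge0$. Using $f^Tx'=f^Tx^*=0$, we find

$$\tilde s_B=-\Gamma h_B,\qquad \tilde s_N^Tx_N'=\Gamma-\Gamma=0 .$$

Consequently $\tilde s_jx_j'=0$ for every $j$.

By Lemma 1(a) there is a feasible $s'$ with $s_B'=\Gamma h_B$. Define

$$s^\circ=\frac{1+\lambda}2\,s'+\frac{1-\lambda}2\,\tilde s .$$

Then $s^\circ_B=\lambda\Gamma h_B$ and $s_N^\circ\ge\lambda\tilde s_N$. So $s^\circ$ is feasible, $s_j^\circ\ge\lambda|\tilde s_j|$ for all $j$, and $g_d(s^\circ)=\lambda\Gamma$.

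Let $(x^c,s^c)$ be the point of the central path with $x_j^cs_j^c=\Gamma/n$. With $\varepsilon=\lambda^2/5$, put

$$x=(1-\varepsilon)x'+\varepsilon x^c,\qquad s=(1-\lambda)s^\circ+\lambda s^c .$$

Then $(1-\varepsilon)\Gamma\le g_p(x)\le\Gamma$ and $g_d(s)\le2\lambda\Gamma$, which bounds $g$. Also $x_js_j\ge\varepsilon\lambda\Gamma/n\ge\lambda^3g/(9n)$. Finally, $x_j=\varepsilon x_j^c$ wherever $\tilde s_j\ne0$, so by (4),

$$\sum_j\frac{\tilde s_j^2x_j}{s_j}\le\frac{\varepsilon\,(x^c)^Ts^\circ}{\lambda^2(1-\lambda)}\le\frac{(1+\lambda)\Gamma}{5(1-\lambda)}\le\frac25\Gamma<\frac{g_p(x)}2 .$$

Thus (8) fails. The last assertion follows from Theorem 1 on letting $\lambda\to0$. □

For a nondegenerate problem, the threshold can be read from the optimal tableau $T=A_B^{-1}A_N$:

$$\Gamma=\min_{T_{ij}\ne0}\ \frac{x_i^*s_j^*}{|T_{ij}|}. \tag{9}$$

Lemma 2(a), with $u_N$ a unit vector, shows that each quotient is at least $\Gamma$. A second-best vertex is adjacent to the optimal one, so it is reached by one primal or dual pivot. That pivot changes the objective by one of the quotients.

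Mehrotra and Ye observed that their hardest test problems had small positive dual slacks. For nondegenerate problems, (9) says exactly how such slacks affect the threshold.

## 3. Finding an interior point under the same conditions

Once $B$ is known, a primal attempt chooses $u\in W$ with $u_N=x_N$ and returns $\bar x=x-u$. It succeeds if $\bar x_B>0$, in which case $\bar x$ is in the relative interior of the optimal face. There are two usual choices of $u$.

*Projection* takes the minimal $u$. This is a scaled form of the procedure of Ye [14].

*Elimination*, the method of [7], deletes a set $I\subseteq B$ so that the columns in $B\setminus I$ form a basis for the range of $A_B$. It then requires $u_I=0$. For $k\in I$, let $f^k\in W_0$ have entry 1 at $k$ and 0 on the rest of $I$. Define the *growth* of $I$ by

$$\kappa=\max\Big\{1,\ \max_{k\in I,\ i\in B}\frac{|f_i^k|\,x_k}{x_i}\Big\}.$$

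To choose $I$, take a matrix whose rows are a basis of $W_0$, and divide its $j$th column by $x_j$. A square column submatrix of largest absolute determinant has growth 1, by Cramer's rule. Knuth's exchange method [5] finds a choice with growth at most 2 in polynomially many arithmetic operations.

We use the dual forms of both procedures for $s$. Dual elimination leaves unchanged the slacks in a set $I'\subseteq N$ for which $(B\setminus I)\cup I'$ is a basis of $A$. Once $I$ and $I'$ are chosen, one factorization of this basis serves both sides. When $A_B$ has rank below $m$, this differs from [7], where components of $y$ are left unchanged.

**Theorem 3.** *Let a strictly feasible pair satisfy (3), and use the partition given by (2). Then projection returns points in the relative interiors of both optimal faces. So does elimination with growth at most 4 on both sides. More generally, given the right partition, elimination with growth $\kappa$ succeeds whenever $\kappa g^2<4\Gamma\tau$.*

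**Proof.** Under (3) the partition is right by Theorem 1. In either procedure $\bar x-x^*\in W_0$, so $\bar x_i=x_i^*>0$ for $i\in B\setminus F$.

Let $i\in B\cap F$. We have $g_p(u)g_d(s)=g_p(x)g_d(s)\le g^2/4$. For projection, Lemma 2(c) gives $|u_i|/x_i<\frac14$.

For elimination, take $u'$ from Lemma 2(b). Then $u=u'-\sum_{k\in I}u_k'f^k$, and $I\subseteq F$. If $i\in I$, then $u_i=0$. Otherwise

$$\frac{|u_i|}{x_i}\le\frac{|u_i'|}{x_i}+\kappa\sum_{k\in I}\frac{|u_k'|}{x_k}\le\frac\kappa\tau\sum_{j\in B\cap F}s_j|u_j'|\le\frac{\kappa g^2}{4\Gamma\tau}<1 .$$

Thus $\bar x_B>0$, and dually $\bar s_N>0$. □

Suppose that the iterates of an algorithm are strictly feasible and satisfy

$$\min_jx_js_j\ge\alpha g/n \tag{10}$$

for a fixed $\alpha\in(0,1]$. Then $g<\alpha\Gamma/n$ implies (3). If each iteration reduces the gap by a factor $1-\Omega(1/\sqrt n)$, starting from $g^0$, all attempts as in Theorem 3 succeed after

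$$O\big(\sqrt n\,\log(2+ng^0/\Gamma)\big)$$

iterations. This bound holds for real data and involves no other condition measure.

Because Lemma 2(b) bounds a sum of absolute values, elimination loses no power of $n$ against projection. This is consistent with the report in [7] that the two methods succeed at almost the same iteration.

Some control of the pivots is necessary. For $0<\delta<1$, consider

$$\min\{x_3:\ x_1+\delta x_2+x_3=1,\ x_2+x_4=1,\ x\ge0\}.$$

Here $\mathcal P=[0,1]$ and $\mathcal D$ is a cone, so $\Gamma=1$. The choice $I=\{1\}$ gives $\bar x_4=x_4-x_3/\delta$, which is negative as long as $x_3\ge\delta$.

## 4. Lower bounds for other criteria

In the examples below we follow curves of strictly feasible pairs on which the products $x_js_j$ are fixed multiples of a parameter $\mu$. Differentiating and comparing with (1) shows that, on such a curve,

$$\pi_j=\frac{d\log x_j}{d\log\mu}. \tag{11}$$

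We first show that the second condition in (3) cannot be dropped, and that its constant is within a factor 4 of the best possible.

**Proposition 1.** *There is a problem with four variables and $\Gamma=1$ with the following property. For every $C>4$, criterion (2) is wrong at strictly feasible pairs with arbitrarily small gap and $g^2\le C\Gamma\tau$.*

**Proof.** Minimize $q$ over the nonnegative vectors

$$x=(p+q,\ p-q,\ 1-p,\ q).$$

The dual equality constraints are $s_1+s_2=s_3$ and $s_1-s_2+s_4=1$. We have $B=F=\{1,2,3\}$, $g_p=q$ and $g_d=s_3$. Moreover $\mathcal P=[0,1]$, and the only nonzero vertex of $\mathcal D$ is $(1,0,1)$. So $\Gamma=1$.

Consider the pairs whose products $x_js_j$ are $(\mu,\mu,k\mu,k\mu)$. With $q=rp$ and $0<r<1$, the dual constraints become

$$p=\frac2{2+k(1-r^2)},\qquad \frac1\mu=\frac1p\Big(\frac kr-\frac{2r}{1-r^2}\Big).$$

For fixed $r$ and large $k$ these formulas define a strictly feasible pair. As $k\to\infty$,

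$$kx_1\to\frac2{1-r},\qquad k^2\mu\to\frac{2r}{1-r^2}.$$

Both left sides are rational in $r$ and $1/k$, and regular at $1/k=0$. The convergence is therefore locally uniform in $r$ and extends to derivatives. By (11),

$$\pi_1\to\frac{r(1+r)}{1+r^2},\qquad \frac{g^2}\tau=(2k+2)^2\mu\to\frac{8r}{1-r^2},\qquad g\to0 .$$

The limit of $\pi_1-\frac12$ has the sign of $r-r_0$, where $r_0=\sqrt2-1$. Since $2r_0=1-r_0^2$, a value of $r$ slightly above $r_0$ gives the claim. □

Call any function of $(x,y,s,d_x,d_y,d_s)$ that returns an index set an *indicator rule*. It may also use $m$, $n$ and $\Gamma$, but it may not read $A$ or $c$. Examples are (2), the test $x_j\ge s_j$, and rules that sort the variables or their relative changes.

The next theorem shows that no indicator rule improves the constant 1 in Theorem 1 on the class of nondegenerate problems. On general problems, none improves the guarantee $g<\Gamma/n$ on the central path by a constant factor greater than 16.

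**Theorem 4.** *Let $\delta>0$. There are two problems of the same size, with $\Gamma=1$ and different optimal partitions, that share a point $(x,y,s)$ of their central paths and the direction (1) at that point. They can be chosen to satisfy either of the following:*

(a) *both are nondegenerate, and $g\le1+\delta$;*

(b) *$n$ is any sufficiently large multiple of 4, and $g\le(16+\delta)/n$.*

**Proof.** It suffices to find one problem with a central point at which $\pi_i=\pi_j$ for some $i\in B$ and $j\in N$. Scale its columns so that all components of $x$ and $s$ equal $\sqrt\mu$, where $\mu=g/n$. Exchanging columns $i$ and $j$, with their costs, then changes the optimal partition and preserves the point and the direction.

We use direct sums of problems. Their central paths are the products of the separate paths at a common $\mu$, and their vertex gap is the smaller of the separate gaps.

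(a) Take the direct sum of the following two problems in nonnegative variables:

$$\min\Big\{\sum_{j=1}^kx_j:\ x_0+\sum_{j=1}^kx_j=1\Big\},\qquad \min\Big\{\sum_{j=1}^\ell x_j':\ x_0'-\sum_{j=1}^\ell x_j'=1\Big\}.$$

Both are nondegenerate with $\Gamma=1$. Their basic variables are $x_0$ and $x_0'$.

In the first problem the dual slacks are $s_0=a$ and $s_j=1+a$ for $j\ge1$. On its central path, (11) gives

$$x_1=\frac a{1+a+ka},\qquad \mu=(1+a)x_1,\qquad \pi_1=\frac{1+a}{(1+a)^2+ka^2}.$$

In the second the slacks are $s_0'=a'$ and $s_j'=1-a'$, with $1/\mu=1/a'-\ell/(1-a')$. Thus $a'$ increases with $\mu$. From $x_0'=1+\ell\mu/(1-a')$ we obtain

$$\pi_0'\ge\frac{x_0'-1}{x_0'}\ge\frac{\ell\mu}{1+\ell\mu}.$$

Fix $a=\delta/2$ and $\ell>1/a^2$, and let $k\to\infty$. Then

$$g=(k+\ell+2)\mu\to1+a,\qquad k\pi_1\to\frac{1+a}{a^2},\qquad \liminf k\pi_0'\ge\ell(1+a).$$

For large $k$ we therefore have $g<1+\delta$ and $\pi_0'>\pi_1$. For small $\mu$, Theorem 1 gives $\pi_0'<\pi_1$. Equality holds at some intermediate $\mu$.

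(b) In the problem of Proposition 1, replace each of $x_3$ and $x_4$ by $k$ variables constrained to be equal. In the dual constraints, $s_3$ and $s_4$ become sums of $k$ slacks. The nonzero vertices of $\mathcal D$ satisfy $s_1-s_2=1$, so they have $g_d=s_1+s_2\ge1$. The nonzero vertex of $\mathcal P$ has $g_p=1$. Hence $\Gamma=1$ still.

The curve in Proposition 1 is now the central path. By the limits found there, for large $k$ it contains a point with $\pi_1=\frac12$ and $k^2\mu=1+o(1)$.

Form the direct sum of this problem and the problem obtained by exchanging the roles of $x$ and $s$. Index 1 belongs to $B$ in the first summand and to $N$ in the second, and it has $\pi_1=\frac12$ in both. The sum has $n=4k+4$, so $ng=n^2\mu\to16$. □

## 5. Additional remarks

### *When to make the first attempt*

Mehrotra and Ye left open when the first attempt should be made. Theorems 1 and 3 turn any lower bound on $\Gamma$ into a test that guarantees success. We give two such bounds.

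Suppose that the data are integers and that all $m\times m$ minors of $A$ are at most $\Delta$ in absolute value. The objective value of each primal or dual vertex is an integer divided by such a minor, so $\Gamma\ge\Delta^{-2}$. Thus $g<\Delta^{-2}$ suffices for a nondegenerate problem, and $g<\alpha/(n\Delta^2)$ suffices for any problem under (10). For a nondegenerate problem with integer data and totally unimodular $A$, criterion (2) is right at every strictly feasible pair with gap below 1.

If the costs and the variable bounds are random, the dependence on $A$ disappears. Spielman and Teng [12] analyzed termination with $A$, $b$ and $c$ all perturbed by Gaussians. In the following model $A$ is fixed.

**Theorem 5.** *Fix $A$ of rank $m$ and let $b=A\xi$. Let the $2n$ components of $\xi$ and $c$ be independent, with densities at most $\phi$. For $\varepsilon>0$, the probability that there exists a strictly feasible pair with $g\le\varepsilon$ at which (2) is wrong is at most $4n\phi\sqrt\varepsilon$.*

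**Proof.** Almost surely no basis has a zero basic variable or a zero nonbasic reduced cost. We may therefore restrict all events to solvable, nondegenerate problems. By Theorem 1 it suffices to bound the probability that $\Gamma\le\varepsilon$.

Suppose that a nonoptimal primal vertex has $g_p\le\varepsilon$. It vanishes at some $j\in B$. One of two events then occurs:

1. $0<x_j^*\le\sqrt\varepsilon$;
2. $x_j^*>\sqrt\varepsilon$, and imposing $x_j=0$ raises the optimal value by at most $\varepsilon$.

For the first event, fix all data except $\xi_j$. When $x_j^*>0$, the vector $x^*-\xi$ is the unique minimizer of $c^Tu$ subject to $u\in W$ and $u_i\ge-\xi_i$ for $i\ne j$. This minimizer does not depend on $\xi_j$. So the event confines $\xi_j$ to an interval of length $\sqrt\varepsilon$.

For the second event we use the isolation argument of [2, 9]. Fix all data except $c_j$. Let $v(c_j)$ be the optimal value, and let $v_0$ be the optimal value with $x_j=0$ imposed, which does not depend on $c_j$. If the event occurs at $c_j=t$ and at $c_j=t'>t$, then

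$$v_0-\varepsilon\le v(t)\le v(t')-(t'-t)\sqrt\varepsilon\le v_0-(t'-t)\sqrt\varepsilon .$$

Hence $t'-t\le\sqrt\varepsilon$.

Each event has probability at most $\phi\sqrt\varepsilon$, and summing over $j$ gives $2n\phi\sqrt\varepsilon$. The dual problem minimizes $\xi^Ts$ over the nonnegative $s\in c+W^\perp$, so the same bound applies to its vertices. □

### *Infeasible iterates*

For nondegenerate problems, Theorem 1 tolerates small residuals. Scale the columns so that $x_B^*$ and $s_N^*$ are vectors of ones, and let $e$ be the vector of $n$ ones. For arbitrary $x,s>0$ put

$$w=(x_B,s_N),\qquad z=(s_B,x_N),\qquad M=\begin{pmatrix}0&-T\\T^T&0\end{pmatrix},\qquad r=w-e-Mz .$$

The equality constraints say that $r=0$. Thus $\eta=\|r\|_\infty$ measures infeasibility relative to the optimal solution. Replace the first two equations of (1) by the usual Newton equations, under which a unit step satisfies the equality constraints.

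**Proposition 2.** *For a nondegenerate problem, criterion (2) with this direction is right whenever $\eta<1$ and $x^Ts<\Gamma(1-\eta)^3/(1+\eta)$.*

**Proof.** Put $\rho_i=1-2\pi_i$ on $B$ and $\rho_j=2\pi_j-1$ on $N$, and let $Z=\mathrm{Diag}(z)$. We must show that $\rho>0$. The step of length two takes $(w,z)$ to $(\mathrm{Diag}(w)\rho,-Z\rho)$ and reverses the residual. So $\rho$ solves the case $t=1$ of

$$(\mathrm{Diag}(w^t)+tMZ)\rho^t=e-r,\qquad w^t=(1-t)(e+r)+tw>0 .$$

Since $M$ is skew-symmetric, this system is nonsingular for $0\le t\le1$. Also $\rho^0>0$. Multiplying by $z^T$ gives

$$\sum_j(1+r_j)z_j\rho_j^t=\sum_j(1-r_j)z_j\le\frac{1+\eta}{1-\eta}\,x^Ts,$$

where we used $x^Ts=\sum_j(1+r_j)z_j$. By (9), the entries of $M$ are at most $1/\Gamma$ in absolute value. Hence $\rho^t\ge0$ implies

$$w_j^t\rho_j^t\ge1-\eta-\frac{(1+\eta)\,x^Ts}{(1-\eta)^2\,\Gamma}>0\qquad\text{for all }j .$$

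By continuity, $\rho^t>0$ on all of $[0,1]$. □

### *Questions left open*

The best constant in the second condition of (3) lies between 1 and 4, and we have not determined it. Our results also do not cover directions with a centering term, or infeasible iterates of degenerate problems.
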